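\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Analysis of Randomized Policy Learning\\ for Continuous State and Action MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\texttt{RANDPOL} is an actor-critic algorithm of Sharma, Jain and Hegde in which the policy and the value function are built from frozen random features. Its finite-time guarantee was derived from pseudo-dimension bounds, an imported error propagation lemma and the mixing time of a dominating Markov chain. We give a short proof that needs none of these. It applies one deviation inequality four times and solves one scalar recursion. The guarantee is false as printed, so we prove it under corrected hypotheses and show by example that no correction can be dropped. The error bound keeps its original constant and holds in the supremum norm.
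\end{abstract}

\section{Introduction}

In a Markov decision process (MDP) with continuous states and actions, both the value function and the greedy policy have to be approximated. Random features \cite{RR} are an inexpensive way to do this, since only the output weights are trained. Sharma, Jain and Hegde \cite{SJH} use them for both purposes in their algorithm \texttt{RANDPOL}. Their Theorem 1 prescribes numbers of features, samples and iterations after which the policy should be nearly optimal with high probability.

Such guarantees are usually obtained by bounding each iteration with a covering argument and then propagating the errors through products of transition kernels \cite{MS}. This was done for continuous actions and fixed function classes in \cite{AMS}, and for inexact greedy steps in \cite{SGGG}. Recently, \cite{HCK} obtained minimax rates for continuous actions with exact greedy steps, and \cite{HFG} analyzed random feature policies over a finite horizon. None of these covers \texttt{RANDPOL}, for which the only analysis we know is that of \cite{SJH}. It combines Pollard's inequality, pseudo-dimension estimates, an approximation lemma from \cite{RR} and a cited propagation lemma. It then joins the iterations by the stochastic dominance method of \cite{HJK,HJSY}.

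The main contribution of this paper is a shorter, self-contained proof, which rests on three observations. First, the error from sampling features is a supremum of the same type as the error from sampling data. One lemma therefore bounds both, for the critic and for the actor, without covering numbers. Second, the regression targets obey a one-line recursion in the span seminorm, which replaces the propagation lemma. Third, the final loss depends only on a weighted average of the one-step errors, so convexity of the exponential replaces the dominating chain. Beyond elementary facts, we quote only the bounded differences inequality. The individual devices are known, and we credit them where they appear.

We do not prove the literal statement of \cite[Theorem 1]{SJH}, because it is false. It ignores approximation error and the coverage of actions, and three of its parameter choices are insufficient. We prove its conclusion, with the same constant and in a stronger norm, after correcting these five points. Each correction is supported by a counterexample.

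Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:algo} gives the algorithm and the theorem. Section \ref{sec:analysis} contains the analysis, with the lemmas proved in the appendix. Section \ref{sec:examples} contains the counterexamples, which the proof does not use.

\section{Preliminaries}
\label{sec:prelim}

Let $(\X,\U,P,r,\gamma)$ be an MDP with $\gamma\in(0,1)$. All functions are Borel, and a policy is a map $\pi:\X\to\U$. Write $PV(x,u)=\int V(y)\,P(dy|x,u)$ and
\[
HQ(x)=\sup_{u\in\U}Q(x,u),\quad H^\pi Q(x)=Q(x,\pi(x)),\quad GQ=r+\gamma PHQ,\quad G^\pi Q=r+\gamma PH^\pi Q.
\]
The operators $G$ and $G^\pi$ are $\gamma$-contractions in $\|\cdot\|_\infty$, and their fixed points are the action-value functions $Q^*$ and $Q^\pi$. State-action pairs are sampled from a distribution $\mu$ with state marginal $\rho$. The following three assumptions are those of \cite{SJH}.

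\begin{assumption}[\textbf{Regularity of MDP}]\label{as:reg}
The sets $\X\subset\mathbb{R}^{d_X}$ and $\U\subset\mathbb{R}^{d_U}$ are compact, $\U$ is convex, and $|r|\le r_{\max}$. We put $Q_{\max}=r_{\max}/(1-\gamma)$.
\end{assumption}

\begin{assumption}[\textbf{Lipschitz continuity}]\label{as:lip}
For each state $x$ and Borel set $B$, the map $r(x,\cdot)$ is $L_r$-Lipschitz and the map $P(B|x,\cdot)$ is $L_p$-Lipschitz.
\end{assumption}

\begin{assumption}[\textbf{Stochastic transitions}]\label{as:radon}
For all $(x,u)$ we have $P(\cdot|x,u)\le C_\mu\,\rho$.
\end{assumption}

Let $\nu$ be a probability density on a parameter set $\Theta$, and let $\phi(x,u;\theta)$ and $\psi(x;\theta)$ be features with values in $[-1,1]$. For independent draws $\theta_j\sim\nu$, the population class and the sampled class of the critic are
\[
\F(\Theta)=\Big\{\int_\Theta\phi(\cdot\,;\theta)\alpha(\theta)\,d\theta:\ |\alpha|\le C\nu\Big\},\qquad
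\widehat\F=\Big\{\sum_{j=1}^{J_Q}\alpha_j\phi(\cdot\,;\theta_j):\ |\alpha_j|\le C/J_Q\Big\}.
\]
The classes $\Pi(\Theta)$ and $\widehat\Pi$ of the actor are defined in the same way in each of the $d_U$ coordinates, with $\psi,C'$ in place of $\phi,C$. Each coordinate receives $J_\pi/d_U$ features of its own.

A few conventions make the algorithm well defined. The feature $\phi$ is continuous in $u$, and ties are broken by a fixed measurable rule. An action outside $\U$ is replaced by its Euclidean projection onto $\U$, which is a $1$-Lipschitz operation. Finally, $v\ge Q_{\max}$ is a deterministic bound on $\|f\|_\infty$ for $f\in\widehat\F$, and $L_U=L_r+\gamma vL_p$. The proofs in \cite{SJH} take $v=Q_{\max}$, also written $v_{\max}$ there. The choice $v=\max\{C,Q_{\max}\}$ is always valid.

\section{The Algorithm}
\label{sec:algo}

Algorithm \ref{alg} restates \texttt{RANDPOL}. The features are drawn once, and all other samples are fresh.

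\begin{algorithm}[ht]
\caption{\texttt{RANDPOL} \cite{SJH}}\label{alg}
Input: sizes $N_Q,M,J_Q,N_\pi,J_\pi$; a function $Q_0$ with $|Q_0|\le Q_{\max}$; any policy $\pi_0$.

For $k=1,\dots,K$:
\begin{enumerate}
\item Draw $z_1,\dots,z_{N_Q}\sim\mu$ and next states $x_{n1},\dots,x_{nM}\sim P(\cdot|z_n)$.
\item Policy evaluation: set $y_n=r(z_n)+\frac{\gamma}{M}\sum_{i}Q_{k-1}(x_{ni},\pi_{k-1}(x_{ni}))$, and let $Q_k$ minimize $\sum_n(f(z_n)-y_n)^2$ over $f\in\widehat\F$.
\item Draw $x_1,\dots,x_{N_\pi}\sim\rho$.
\item Policy improvement: let $\pi_k$ maximize $\sum_nQ_k(x_n,\pi(x_n))$ over $\pi\in\widehat\Pi$.
\end{enumerate}
\end{algorithm}

We call $T_k=G^{\pi_{k-1}}Q_{k-1}$ the \emph{target} of iteration $k$. Both $|T_k|$ and $|y_n|$ are at most $r_{\max}+\gamma v\le v$. If $|V|\le v$, then $PV=-v+\int_{-v}^{v}P(\{V>s\}|\cdot)\,ds$. Hence Assumption \ref{as:lip} gives
\begin{equation}\label{eq:lip}
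|T_k(x,u)-T_k(x,u')|\le(L_r+2\gamma vL_p)\|u-u'\|\le 2L_U\|u-u'\|.
\end{equation}
The approximation errors of the two population classes along the run are
\[
d_\F=\max_{k\le K}\inf_{f\in\F(\Theta)}\|f-T_k\|_{2,\mu},\qquad
e_\Pi=\max_{k\le K}\inf_{\pi\in\Pi(\Theta)}\|HT_k-H^\pi T_k\|_{1,\rho}.
\]

Assumption \ref{as:radon} concerns states only. A fit under $\mu$ must also say something about the actions that the actor selects. We express this by a transfer condition of the kind used in \cite{HCK}.

\begin{assumption}[\textbf{Action coverage}]\label{as:cover}
There are constants $\kappa\ge1$ and $\zeta\ge0$ such that each residual $h=Q_k-T_k$ satisfies $\int\max_u|h(x,u)|\,\rho(dx)\le\kappa\|h\|_{2,\mu}+\zeta$.
\end{assumption}

This condition is automatic if $\mu=\rho\otimes\mathrm{Unif}(\U)$ and $\phi$ is uniformly Lipschitz in $u$ (compare \cite{AMS,HCK}). Indeed, by \eqref{eq:lip} the residuals are then $\Lambda$-Lipschitz in $u$ for some $\Lambda$. For $t\in(0,1]$, the set $(1-t)u+t\,\U\subset\U$ has relative volume at least $t^{d_U}$. Averaging $|h(x,\cdot)|$ over it and applying Cauchy--Schwarz gives $\kappa=t^{-d_U/2}$ and $\zeta=t\Lambda\operatorname{diam}\U$. If moreover $\U=[0,1]$ and the residuals are polynomials of degree at most $p$ in $u$, expansion in Legendre polynomials gives $\kappa=p+1$ and $\zeta=0$.

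As in \cite{SJH}, let
\[
\widetilde C=4\,\frac{1-\gamma^{K+1}}{(1-\gamma)^2}\,C_\mu,\qquad
K^*=\left\lceil\frac{\log(C_\mu\epsilon)-\log(2Q_{\max})}{\log\gamma}\right\rceil .
\]
The sample sizes of \cite{SJH}, as functions of $(\epsilon,\delta)$, are $M^0=50(v/\epsilon)^2\log(10N_Q/\delta)$ and
\begin{align*}
J_Q^0&=\Big[\tfrac{5C}{\epsilon}\Big(1+\sqrt{2\log\tfrac5\delta}\Big)\Big]^2,&
N_Q^0&=\tfrac{3200v^2}{\epsilon^2}\Big[\log\tfrac{40e(J_Q+1)}{\delta}+J_Q\log\tfrac{10ev}{\epsilon}\Big],\\
J_\pi^0&=\Big[\tfrac{3L_UC'}{\epsilon}\Big(1+\sqrt{2\log\tfrac3\delta}\Big)\Big]^2,&
N_\pi^0&=\tfrac{1152v^2}{\epsilon^2}\Big[\log\tfrac{24e(J_\pi+1)}{\delta}+J_\pi\log\tfrac{18ev}{\epsilon^2}\Big].
\end{align*}
Put $\delta'=1-(\frac{1+\delta}{2})^{1/(K^*-1)}$, and let $q=1-\delta'$ be the corresponding one-step success probability. The printed claim is that, under Assumptions \ref{as:reg}--\ref{as:radon}, these sizes at $(\epsilon,\delta')$ and any $K\ge\log\frac{8}{(1-\delta)(1-q)q^{K^*-1}}$ give $\|Q^{\pi_K}-Q^*\|_{1,\mu}\le\widetilde C\epsilon$ with probability at least $1-\delta$. The corrected statement is as follows.

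\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:reg}--\ref{as:cover} hold. Given $\epsilon>0$ and $\delta\in(0,1)$, put $\eta=\epsilon/\kappa$ and $\tau=1+\sqrt{2\log(3/\delta)}$. Let $M\ge1$, $K\ge\max\{K^*,1\}$ and
\begin{equation}\label{eq:sizes}
\begin{aligned}
J_Q&\ge\Big(\frac{5C\tau}{\eta}\Big)^2,&\qquad N_Q&\ge\Big(\frac{180\,vC\tau}{\eta^2}\Big)^2,\\
J_\pi&\ge\Big(\frac{3d_UL_UC'\tau}{\epsilon}\Big)^2,& N_\pi&\ge\Big(\frac{6\tau\max\{d_UL_UC',\,3v\}}{\epsilon}\Big)^2.
\end{aligned}
\end{equation}
Then, with probability at least $1-\delta$,
\[
\|Q^{\pi_K}-Q^*\|_{1,\mu}\le\|Q^{\pi_K}-Q^*\|_\infty\le\widetilde C\,\big(\epsilon+\kappa d_\F+\zeta+e_\Pi/4\big).
\]
In particular, the bound is $\widetilde C\epsilon$ when $d_\F=e_\Pi=\zeta=0$.
\end{theorem}

\paragraph{Remark (the sizes of \cite{SJH} suffice):}
Condition \eqref{eq:sizes} follows from
\[
J_Q\ge J_Q^0(\eta,\delta),\quad N_Q\ge N_Q^0(\eta,\delta),\quad J_\pi\ge d_U^2J_\pi^0(\epsilon,\delta),\quad N_\pi\ge N_\pi^0(\epsilon,\delta)
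\]
whenever $\epsilon\le\min\{v,18\}$. This is immediate for $J_Q$ and $J_\pi$. Since $\tau^2\le3\log(3e/\delta)$, the other two thresholds in \eqref{eq:sizes} are then at most $1296(v/\eta)^2J_Q$ and $\max\{4J_\pi,\,972(v/\epsilon)^2\log(3e/\delta)\}$. These are below $N_Q^0(\eta,\delta)$ and $N_\pi^0(\epsilon,\delta)$. For $\epsilon>v$ the conclusion is trivial, as $\widetilde C\ge4$. The restriction $\epsilon\le18$ only guards against the $\epsilon^2$ inside the last logarithm of $N_\pi^0$, which can make $N_\pi^0$ negative.

\paragraph{Remark (the corrections):}
Theorem \ref{thm:main} corrects the printed claim in five places.
\begin{enumerate}
\item The approximation errors, which \cite{SJH} asserts to be zero, appear in the bound.
\item The sizes are evaluated at $\delta$ instead of $\delta'$. The printed choice is covered whenever $\delta'\le\delta$.
\item The number $J_\pi$ carries a factor $d_U^2$. Nothing changes for scalar actions.
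\item Action coverage is explicit, whereas \cite{SJH} argues as if $\kappa=1$ and $\zeta=0$. Applying the theorem with $\kappa\epsilon$ for $\epsilon$, one may keep all sizes at accuracy $\epsilon$ and read $C_\mu$ as the state-action coefficient $\kappa C_\mu$.
\item The number of iterations is at least $K^*$, instead of about $\log K^*$.
\end{enumerate}
In other respects it is stronger. The bound holds in the supremum norm, one next state per sample is enough, and $N_Q,N_\pi$ need not grow when features are added.

\section{Theoretical Analysis}
\label{sec:analysis}

We measure both steps of an iteration against its target. Define the nonnegative functions and numbers
\[
m_k(x)=\max_u|Q_k(x,u)-T_k(x,u)|,\quad g_k=HT_k-H^{\pi_k}T_k,\quad a_k=\int m_k\,d\rho,\quad b_k=\int g_k\,d\rho .
\]
Thus $a_k$ is the evaluation error and $b_k$ is the improvement error. A bar denotes the discounted average of a sequence:
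\[
\bar a=\frac1\Gamma\sum_{k=1}^K\gamma^{K+1-k}a_k,\qquad\Gamma=\gamma+\dots+\gamma^K .
\]
We first bound $\bar a$ and $\bar b$, and then show that they control the loss. The hypotheses of Theorem \ref{thm:main} are in force throughout.

\subsection{Error in one iteration}

All random errors will have the following property.

\begin{definition}
A random variable $S$ is \emph{$\sigma$-controlled} if $\E e^{\lambda S/\sigma}\le e^{\sqrt8\,\lambda+\lambda^2/2}$ for all $\lambda\ge0$.
\end{definition}

If this holds conditionally on the past, with $\sigma$ deterministic, then it also holds unconditionally.

\begin{lemma}\label{lem:dev}
(i) Let $W$ be a nonempty subset of the unit ball of a separable Hilbert space. Let $(\ell_i,A_i)$, $i\le n$, be independent, where $\ell_i:W\to[-B,B]$ and $A_i$ is a linear map into a Euclidean space with Hilbert--Schmidt norm at most $B$. Suppose that $|\ell_i(w)-\ell_i(w')|\le\|A_i(w-w')\|$ on $W$. Then
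\[
S=\sup_{w\in W}\frac1n\sum_{i=1}^n\big(\E\ell_i(w)-\ell_i(w)\big)
\]
is $(B/\sqrt n)$-controlled.

(ii) A fixed convex combination of $\sigma$-controlled variables, however dependent, is at most $2\tau\sigma$ with probability at least $1-\delta/4$.
\end{lemma}

The proof of (i) merges symmetrization with Maurer's vector contraction argument \cite{Maurer}. Part (ii) is Hoeffding's device for dependent sums \cite[Section 5]{Hoeffding}.

\paragraph{Random feature approximation.}
Both sampled classes consist of the functions
\begin{equation}\label{eq:param}
f_w=J^{-1/2}\sum_{j=1}^Jw_j\xi_j,\qquad w\in[-J^{-1/2},J^{-1/2}]^J,
\end{equation}
where the $\xi_j$ are independent random functions whose values have norm at most $R$. For the critic, $J=J_Q$, $R=C$ and $\xi_j=R\,\phi(\cdot\,;\theta_j)$. For the actor, $J=J_\pi$, $R=d_UC'$, and $\xi_j$ is $R\,\psi(\cdot\,;\theta_j)$ times the unit vector of the coordinate served by feature $j$. In both cases $\|w\|\le1$, and at each point $z$ the linear map $w\mapsto f_w(z)$ has Hilbert--Schmidt norm at most $R$.

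The targets depend on the frozen features, so an approximation lemma for one fixed function, as in \cite{RR}, does not apply to them. The next lemma treats all functions at once. Distances are taken in $L_2(\mu)$ for the critic and in $L_2(\rho;\mathbb{R}^{d_U})$ for the actor.

\begin{lemma}\label{lem:feat}
In either case, with probability at least $1-\delta/4$, every member of the population class is within distance $2\tau R/\sqrt J$ of the sampled class.
\end{lemma}

The proof compares support functions, as in the study of random convex sets and zonoids \cite{AV,BLM}. For the connection between zonoids and neural networks, see \cite{Bach}.

\paragraph{Policy evaluation approximation.}
Applying Lemma \ref{lem:dev} to the squared loss bounds the error of the critic.

\begin{lemma}\label{lem:eval}
With probability at least $1-\delta/2$, we have $\bar a\le\kappa d_\F+\zeta+\epsilon/2$.
\end{lemma}

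\paragraph{Policy improvement approximation.}
The actor maximizes $Q_k$, which need not be Lipschitz. It is, however, within $m_k$ of the Lipschitz function $T_k$, and Lemma \ref{lem:dev} applies to the latter.

\begin{lemma}\label{lem:imp}
With probability at least $1-\delta/2$, we have $\bar b\le2\bar a+e_\Pi+2\epsilon$.
\end{lemma}

\subsection{Error propagation}

The remaining step is deterministic. Like \cite{SGGG}, we follow the iterates before they are fitted. We measure them in the span seminorm \cite[Section 6.6]{Puterman}.

\begin{lemma}\label{lem:prop}
For every run of the algorithm,
\[
(1-\gamma)\|Q^{\pi_K}-Q^*\|_\infty\le4\gamma^KQ_{\max}+C_\mu\Gamma\,(2\bar a+\bar b).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\epsilon_1=\epsilon+\kappa d_\F+\zeta+e_\Pi/4$. With probability at least $1-\delta$, Lemmas \ref{lem:eval} and \ref{lem:imp} give $2\bar a+\bar b\le4\bar a+e_\Pi+2\epsilon\le4\epsilon_1$. Since $K\ge K^*$, we have $4\gamma^KQ_{\max}\le2C_\mu\epsilon$. Lemma \ref{lem:prop} now yields
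\[
\|Q^{\pi_K}-Q^*\|_\infty\le\frac{4C_\mu(1+\Gamma)}{1-\gamma}\,\epsilon_1=\widetilde C\,\epsilon_1 .\qedhere
\]
\end{proof}

\section{Counterexamples}
\label{sec:examples}

We show that the bound $\widetilde C\epsilon$ can fail when any one of the five corrections is omitted. We do not claim that the corrections are quantitatively optimal.

In all examples $\gamma=1/2$, $r_{\max}=1$ and $\mu$ is uniform. Assumptions \ref{as:reg}--\ref{as:radon} hold, and $\widetilde C\le16C_\mu$. We write $\phi\in\{f_1,\dots,f_s\}$ when the feature is uniformly distributed on that list. Then $\F(\Theta)$ consists of the combinations with coefficients in $[-C/s,C/s]$. If $\X$ is a single point, then $C_\mu=1$, and the policy that plays $u$ has the constant loss $Q^*-Q^\pi=\max r-r(u)$.

\subsection{Approximation error, confidence and dimension}

Let $\X$ be a point, $\U=[0,1]^n$, $r(u)=\frac1n\sum_iu_i$ and $\epsilon=1/100$. Take $\phi\in\{1,r\}$ and $C=2$, so that $d_\F=0$. The residuals lie in a fixed two-dimensional space, so Assumption \ref{as:cover} holds with $\zeta=0$. The following failures occur for all $K,M,N_Q,J_Q,N_\pi$.
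\begin{enumerate}
\item Let $n=1$ and $C'=1/2$. Whatever $\psi$ is, every available action is at most $1/2$. The loss is therefore at least $1/2>\widetilde C\epsilon$. This alone refutes the printed claim.
\item Let $n=1$, $\psi\in\{0,1\}$ and $C'=2$, so that $e_\Pi=0$. With probability $2^{-J_\pi}$ all features of the actor vanish, and the loss is $1$. As $\delta\to0$, the number $\delta'$ has a positive limit, so $J_\pi=\lceil J_\pi^0(\epsilon,\delta')\rceil$ stays bounded. Eventually $2^{-J_\pi}>\delta$.
\item Keep these features and take $J_\pi=n$, one for each coordinate. Since we may take $L_U=1$, we have $J_\pi\ge J_\pi^0$ for large $n$. With probability tending to one, at least a third of the coordinates are stuck at zero, and the loss is at least $1/3$.
\end{enumerate}

\subsection{Action coverage}

This is the usual hidden bump construction; see \cite{HCK} for sharp lower bounds of this type. Let $\X$ be a point, $\U=[0,1]^5$, $t=40\epsilon$ and $p(u)=\max\{t-\|u\|,0\}$. Consider the two MDPs with rewards $p$ and $-p$. In both, take $\phi\in\{1,p\}$, $C=2$, $\psi=1$, $C'=1$ and $Q_0=0$. Then $d_\F=e_\Pi=0$.

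Fix $\delta=1/4$, let $K=K^*$, and use the smallest printed sizes for the critic at accuracy $\epsilon$. Then $N_Q=O(\epsilon^{-4}\log^2(1/\epsilon))$. The probability that the critic ever samples a point with $p>0$ is at most $KN_Qt^5$, which tends to zero with $\epsilon$. Outside this event, two runs with the same random draws see the same data and return the same action $u$. Its losses in the two MDPs are $t-p(u)$ and $p(u)$, and one of these is at least $20\epsilon>\widetilde C\epsilon$. So in one MDP the bound fails with probability at least $1/2-o(1)$.

\subsection{Number of iterations}

Let $\X=\{0,1\}$, $\U=[0,1]$, $P(\{1\}|x,u)=(x+u)/2$ and $r=-tu$, where $t=40\epsilon$. Here $C_\mu=2$, and always playing $u=1$ has loss $t>\widetilde C\epsilon$. Take $\phi\in\{1,x,u\}$, $C=6$, $\psi=1$, $C'=1$ and $Q_0(x,u)=x$. The residuals are affine in $u$, so $\kappa=2$ and $\zeta=0$.

By induction, as long as $4^{-k}>t$, exact value iteration gives
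\[
Q_k(x,u)=c_k+4^{-k}(x+u)-tu,\qquad c_k\in[0,1],\quad k\ge1,
\]
whose unique greedy action is $1$. For fixed $\delta$, the printed condition allows $K=\log\log(1/\epsilon)+O(1)$, so $4^{-K}>t$ for small $\epsilon$. Fix such $\epsilon$ and $K$, and let the sample sizes grow. By the law of large numbers, the three fitted coefficients converge in probability to the exact ones in each of the $K$ iterations. With probability tending to one, $d_\F=e_\Pi=0$ and yet $\pi_K\equiv1$.

\section{Conclusions}

Once its hypotheses are corrected, the guarantee for \texttt{RANDPOL} follows from one deviation inequality and one scalar recursion. The argument keeps the original constant and accounts for the reuse of the features across iterations. It also gives the bound in the supremum norm, with a single next state per sample.

\appendix
\section{Proofs of the Lemmas}

We use the bounded differences inequality in its exponential form (\cite{McD}; see also the proof of \cite[Theorem 6.2]{BouLM}). If $Z$ is a function of $n$ independent variables, and changing any one of them changes $Z$ by at most $c$, then $\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2nc^2/8}$ for all $\lambda\ge0$.

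\begin{proof}[Proof of Lemma \ref{lem:dev}]
(i) Let $(\ell,A)$ be one of the pairs, and let $\ell'$ be an independent copy of $\ell$. Let $Y$ be an independent $N(0,8I)$ vector, so that $\E|\langle Y,y\rangle|\ge2\|y\|$ for every $y$. For any fixed bounded continuous $F:W\to\mathbb{R}$,
\begin{align*}
\E\sup(F+\E\ell-\ell)&\le\E\sup(F+\ell'-\ell)\le\tfrac12\E\big[\sup(F+2\ell)+\sup(F-2\ell)\big]\\
&\le\tfrac12\E\sup_{w,w'}\big[F(w)+F(w')+2\|A(w-w')\|\big]\\
&\le\tfrac12\E\sup_{w,w'}\big[F(w)+F(w')+|\langle Y,A(w-w')\rangle|\big]
=\E\sup_w\big[F(w)+\langle Y,Aw\rangle\big].
\end{align*}
The first and last inequalities move an expectation outside a supremum. For the equality, symmetry in $w,w'$ removes the absolute value, and $-Y$ has the same law as $Y$.

Apply this to $i=1,\dots,n$ in turn, each time conditioning on the other terms and taking their sum as $F$. With independent copies $Y_i$ of $Y$, we obtain
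\[
n\,\E S\le\E\sup_{w\in W}\Big\langle\sum_iA_i^*Y_i,\,w\Big\rangle\le\Big(\E\Big\|\sum_iA_i^*Y_i\Big\|^2\Big)^{1/2}\le B\sqrt{8n}.
\]
Thus $Z=\sqrt n\,S/B$ has mean at most $\sqrt8$. It has bounded differences with $c=2/\sqrt n$, which proves (i).

(ii) By convexity of the exponential, the combination is itself $\sigma$-controlled. By Markov's inequality with $\lambda=t$, it exceeds $(\sqrt8+t)\sigma$ with probability at most $e^{-t^2/2}$. Take $t=\sqrt2\,(\tau-1)$. Then $e^{-t^2/2}=(\delta/3)^2\le\delta/4$, and $\sqrt8+t\le2\tau$ because $\tau\ge1+\sqrt2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:feat}]
Let $S$ be the supremum in Lemma \ref{lem:dev} for the functions $\ell_j(h)=|\langle h,\xi_j\rangle|$ on the unit ball of $L_2$. Here $B=R$, so $S\le2\tau R/\sqrt J$ with probability at least $1-\delta/4$.

By definition, a member of the population class has the form $f=\frac1J\sum_j\E[\beta_j(\theta_j)\xi_j]$ with $|\beta_j|\le1$. Suppose that $f$ lies outside the sampled class, which is compact and convex. Let $\hat f$ be its nearest point there, and let $h$ be the unit vector along $f-\hat f$. Then $\hat f$ maximizes $\langle h,\cdot\rangle$ over the class \eqref{eq:param}, so $\langle h,\hat f\rangle=\frac1J\sum_j\ell_j(h)$. Also $\langle h,f\rangle\le\frac1J\sum_j(\E\ell_j)(h)$. Subtracting gives $\|f-\hat f\|\le S$.
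\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eval}]
Condition on everything before Step 1 of iteration $k$. Let $f_k^\circ$ be a point of $\widehat\F$ nearest to $T_k$ in $L_2(\mu)$. In the notation \eqref{eq:param}, put
\[
\ell_n(w)=(f_w(z_n)-y_n)^2-(f_k^\circ(z_n)-y_n)^2 .
\]
Then $|\ell_n(w)-\ell_n(w')|\le4v\,|f_w(z_n)-f_{w'}(z_n)|$ and $|\ell_n|\le8vC$. So Lemma \ref{lem:dev} applies with $B=8vC$; call its supremum $S_k$. Since $\E[y_n|z_n]=T_k(z_n)$, we have $\E\ell_n(w)=\|f_w-T_k\|_{2,\mu}^2-\|f_k^\circ-T_k\|_{2,\mu}^2$. At the weights of $Q_k$ we have $\sum_n\ell_n\le0$, and hence
\[
\|Q_k-T_k\|_{2,\mu}^2\le\|f_k^\circ-T_k\|_{2,\mu}^2+S_k .
\]
By Lemmas \ref{lem:feat} and \ref{lem:dev}(ii) and by \eqref{eq:sizes}, with probability at least $1-\delta/2$,
\[
\max_k\|f_k^\circ-T_k\|_{2,\mu}\le d_\F+0.4\,\eta\qquad\text{and}\qquad\bar S\le\frac{16\,\tau vC}{\sqrt{N_Q}}\le(0.3\,\eta)^2 .
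\]
The discounted average of $\|Q_k-T_k\|_{2,\mu}^2$ is then at most $(d_\F+\eta/2)^2$. Assumption \ref{as:cover} and Cauchy--Schwarz give $\bar a\le\kappa(d_\F+\eta/2)+\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:imp}]
Condition on everything before Step 3 of iteration $k$. Let $\pi_k^\circ$ minimize $\int(HT_k-H^\pi T_k)\,d\rho$ over $\pi\in\widehat\Pi$, and let $b_k^\circ$ be the minimum. With $f_w$ now ranging over $\widehat\Pi$, put
\[
\ell_n(w)=T_k(x_n,\pi_k^\circ(x_n))-T_k(x_n,f_w(x_n))-2m_k(x_n).
\]
We have $|\ell_n|\le6v$. By \eqref{eq:lip}, Lemma \ref{lem:dev} applies with $B=2\max\{d_UL_UC',3v\}$; call its supremum $S_k$. At the weights of $\pi_k$, the definitions of $m_k$ and $\pi_k$ give
\[
\sum_n\ell_n\le\sum_n\big[Q_k(x_n,\pi_k^\circ(x_n))-Q_k(x_n,\pi_k(x_n))\big]\le0 .
\]
At the same weights, the function $\E\ell_n$ takes the value $b_k-b_k^\circ-2a_k$. Hence $b_k\le2a_k+b_k^\circ+S_k$. By Lemmas \ref{lem:feat} and \ref{lem:dev}(ii), together with \eqref{eq:lip} and \eqref{eq:sizes}, with probability at least $1-\delta/2$,
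\[
\max_kb_k^\circ\le e_\Pi+2L_U\,\frac{2\tau d_UC'}{\sqrt{J_\pi}}\le e_\Pi+\frac{4\epsilon}{3}\qquad\text{and}\qquad\bar S\le\frac{2\tau B}{\sqrt{N_\pi}}\le\frac{2\epsilon}{3}.
\]
Averaging over $k$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prop}]
Let $[l_k,l_k+D_k]$ be the smallest closed interval containing the values of $T_k-Q^*$. It also contains the values of $HT_k-HQ^*$. Since $|H^{\pi_k}Q_k-H^{\pi_k}T_k|\le m_k$ and $H^{\pi_k}T_k=HT_k-g_k$,
\[
l_k-m_k-g_k\le H^{\pi_k}Q_k-HQ^*\le l_k+D_k+m_k .
\]
Applying $\gamma P$ turns the middle term into $T_{k+1}-Q^*$. Assumption \ref{as:radon} gives $Pm_k\le C_\mu a_k$ and $Pg_k\le C_\mu b_k$. Therefore
\begin{equation}\label{eq:rec}
D_{k+1}\le\gamma D_k+\gamma C_\mu(2a_k+b_k),\qquad D_1\le4Q_{\max}.
\end{equation}
Next, $HQ^*\le HT_K-l_K$ and $H^{\pi_K}Q^*\ge H^{\pi_K}T_K-l_K-D_K$, so $0\le HQ^*-H^{\pi_K}Q^*\le D_K+g_K$. As $G^{\pi_K}$ is a $\gamma$-contraction with fixed point $Q^{\pi_K}$,
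\[
(1-\gamma)\|Q^*-Q^{\pi_K}\|_\infty\le\|Q^*-G^{\pi_K}Q^*\|_\infty=\gamma\|P(HQ^*-H^{\pi_K}Q^*)\|_\infty\le\gamma D_K+\gamma C_\mu b_K .
\]
Unrolling \eqref{eq:rec} bounds the right side by $4\gamma^KQ_{\max}+C_\mu\sum_{k=1}^K\gamma^{K+1-k}(2a_k+b_k)$, as required.
\end{proof}

\end{document}
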